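# A basic evolution strategy on arbitrary Lipschitz functions: Linear runtime in the dimension and the price of elitism

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies are meant for functions without usable derivatives, yet their runtime theory essentially requires smoothness. At a kink, a mutation of any length may succeed only with a probability that is exponentially small in the dimension $n$, so a success-based adaptation may let the step size collapse.

Here the (1+1) evolution strategy with Gaussian mutations and the usual success rule is analyzed on all Lipschitz functions with a bounded sublevel set. It turns out that a target success rate *independent of $n$* prevents the collapse. From a random start, an approximately stationary point in the sense of Goldstein is reached after a number of evaluations that is linear in $n$. On unimodal functions whose Lipschitz constant is at most $\kappa$ times their slope towards the optimum, $O(n\log(1/\alpha))$ evaluations reduce the error to an $\alpha$-fraction, which is the optimal order. Neither smoothness nor convexity is needed.

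The hidden factor is $\exp(\tilde O(\kappa^4))$, and a factor $\exp(\Omega(\kappa^2))$ is unavoidable under any step-size adaptation. The classical 1/5-rule succeeds when $\kappa$ is close to 1. It converges prematurely, even on a norm, when $\kappa$ is a large constant.

*Keywords:* Runtime analysis; Evolution strategies; Success rule; Non-smooth optimization

## 1. Introduction

Direct search is often applied because the objective $f:\mathbb R^n\to\mathbb R$ is not differentiable, for instance because it is the worst of several simulated responses. The oldest evolutionary method for such problems is Rechenberg's (1+1) evolution strategy ((1+1) ES) with the 1/5-rule [17]. Its first runtime analysis is due to Jägersküpper [11], who proved that $\Theta(n)$ evaluations halve the error when $f$ increases with the distance from the optimum. He also showed that any constant target rate below 1/2 can replace 1/5, and he cautioned that this robustness was established for that scenario only.

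Linear convergence has since been proved for smooth positively homogeneous functions [2], for smooth strongly convex functions [15], and for larger classes defined by conditions on success probabilities [1]. Recently, He [10] obtained a runtime linear in $n$ for smooth non-convex functions. All these proofs need short mutations to succeed more often than the target rate, at every point that remains to be improved. Glasmachers [8] asked for the largest class of functions on which the (1+1) ES works. His convergence theorem admits non-smooth functions, but it needs a condition of the same kind and gives no runtime.

This condition fails already for the norm
$$\mathrm{Ridge}_\varepsilon(x):=\varepsilon|x_1|+|x'|,\qquad x'=(x_2,\dots,x_n),\quad 0<\varepsilon\le 1.$$
On the $x_1$-axis, the success probability is $e^{-\Omega(n)}$ for every step size. The known arguments would therefore call for an exponentially small target rate. That ridges hamper elitist strategies has long been observed [16].

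Other algorithms do have guarantees on Lipschitz functions. Examples are evolution strategies modified by a sufficient-decrease test [7], and gradient estimation from function values, whose cost is linear in $n$ and polynomial in the inverse accuracy [13]. Our question is what the unmodified (1+1) ES achieves.

### 1.1. The algorithm

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^n$. Given the current point $c_t$ and the mutation strength $s_t>0$, a *step* evaluates the mutant $y=c_t+s_tZ$. If $f(y)\le f(c_t)$, the step is *successful* and $c_{t+1}=y$. Otherwise $c_{t+1}=c_t$. We write
$$p(x,s):=\mathsf P\{f(x+sZ)\le f(x)\}.$$

For the upper bounds, the starting point is $c_0=\bar c+rZ$, where $\bar c\in\mathbb R^n$ and $r\ge s_0$ are arbitrary. Some randomness is necessary, since on the axis of $\mathrm{Ridge}_\varepsilon$ even the first success takes exponentially long.

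### 1.2. The 1/λ-rule for the mutation strength

We use the standard stepwise form of the success rule [12]. It has a rate $\eta\in(0,1]$ and a target success rate $1/\lambda$, where $\lambda\ge5$ is an integer:
$$s_{t+1}=s_t\exp\big(\eta\,(\mathbf 1_{\text{success}}-1/\lambda)\big).$$
The 1/5-rule is the case $\lambda=5$. We abbreviate $h:=\eta/\lambda$ and $\ell:=\ln(1/\eta)$. For $\varepsilon\in(0,1]$, the rule is called *$\varepsilon$-patient* if
$$\eta\le\frac{\varepsilon^2}{512}\qquad\text{and}\qquad \ln\lambda\ge\frac{2048\,\ell^2}{\varepsilon^2\eta}.\tag{1}$$
These constants are far from practical. The point is that $n$ does not occur in (1).

### 1.3. The function scenarios

Let $B(x,\delta)$ be the open Euclidean ball.

**Definition 1.** Let $f$ be Lipschitz. A unit vector $u$ is a *$(\delta,\varepsilon)$-direction* at $x$ if $f(y+tu)\le f(y)-\varepsilon t$ whenever $t\ge0$ and $y,\,y+tu\in B(x,\delta)$. If there is no such vector, $x$ is *$(\delta,\varepsilon)$-stationary*.

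At a stationary point, some convex combination of gradients from $B(x,\delta)$ has norm below $\varepsilon$, by the separation theorem. This is stationarity in the sense of Goldstein [9].

**Definition 2.** A function $f$ is *$\kappa$-unimodal* with minimizer $x^*$ if it is $\kappa$-Lipschitz, $f(x^*)=0$, and
$$f(x)-f\big(x^*+t(x-x^*)\big)\ge(1-t)\,|x-x^*|\qquad(x\in\mathbb R^n,\ 0\le t\le1).$$

Strictly increasing transformations of $f$ do not affect the algorithm, so $\kappa=1$ is the scenario of [11]. The class contains every convex $f$ with $|x-x^*|\le f(x)\le\kappa|x-x^*|$. For fixed $x^*$ it is closed under maxima, minima and convex combinations.

**Proposition 3.** *A $\kappa$-unimodal function has a $(\delta,1/2)$-direction at $x$ whenever $0<\delta\le|x-x^*|/(4\kappa)$.*

**Proof.** Let $x^*=0$. For almost all $y\in B(x,\delta)$ we have $\langle\nabla f(y),y\rangle\ge|y|$, and hence $\langle\nabla f(y),x\rangle\ge|y|-\kappa\delta\ge|x|/2$. Take $u=-x/|x|$. □

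Our main results are that an $\varepsilon$-patient rule finds $(\delta,\varepsilon L)$-stationary points of $L$-Lipschitz functions in time linear in $n$ (Theorem 12), and that it converges linearly on $\kappa$-unimodal functions when $\varepsilon=1/(2\kappa)$ (Theorem 13). The lower bounds are in Theorem 8.

Since bad points exist, we cannot argue point by point. Instead we follow the *density* of the current point and show that a long run of too small, mostly unsuccessful mutations makes its $L^2$-norm decay exponentially. The search is confined to a sublevel set, so the probability of such a run exceeds this decay by a factor of only $e^{O(n)}$. Section 2 relates success probabilities to $L^2$-norms, and Section 3 adds descent directions. The lower bound follows in Section 4 and the upper bounds in Section 5.

## 2. Gaussian mutations and success probabilities in general

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use three standard facts (see [3] for the first two).

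**(G1)** If $g$ is $L$-Lipschitz, then $\mathsf E\,e^{g(Z)-\mathsf Eg(Z)}\le e^{L^2/2}$. In particular, $\mathsf P\{g(Z)\ge \mathsf Eg(Z)+Lt\}\le e^{-t^2/2}$ for $t\ge0$.

**(G2)** (Isoperimetry.) If $g$ is 1-Lipschitz and $\mathsf P\{g(Z)\le v\}=\Phi(a)$, then $\mathsf P\{g(Z)\le v-t\}\le\Phi(a-t)$ for $t\ge0$.

**(G3)** $\mathsf E[\mathbf 1_A(Z)e^{\langle Z,v\rangle}]=e^{|v|^2/2}\,\mathsf P\{Z+v\in A\}$. By Cauchy–Schwarz, $\mathsf P\{Z+v\in A\}\ge e^{-|v|^2}\mathsf P\{Z\in A\}^2$. In particular, $\Phi(-a)\ge e^{-a^2}/4$.

Let $q_s$ be the density of $sZ$, and let $Q_s$ be convolution with $q_s$. On $L^2(\mathbb R^n)$, whose norm we write as $\|\cdot\|$, this is a positive semidefinite contraction with $Q_s^\beta=Q_{s\sqrt\beta}$. For measurable $F:\mathbb R^n\to[0,1]$ put
$$N(F,s):=\|\sqrt F\,Q_s\sqrt F\|_{\rm op}=\|Q_s^{1/2}\sqrt F\|_{\rm op}^2\le1 .$$
This quantity is monotone in $F$. Cordes' inequality [5] states that $\|A^\beta B^\beta\|_{\rm op}\le\|AB\|_{\rm op}^\beta$ for bounded positive semidefinite $A,B$ and $0<\beta\le1$. With $\beta=e^{-2\eta}\ge1-2\eta$ it gives
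$$N(F,s)\le N(F^\beta,s)\le N(F,e^\eta s)^\beta\le N(F,e^\eta s)^{1-2\eta}.\tag{2}$$

For a function $\mu\ge0$, let $[\mu]_s\in[0,\infty]$ be the least constant such that
$$\|\sqrt F\mu\|\le[\mu]_s\sqrt{N(F,s)}\qquad\text{for all }F.$$
It is monotone in $\mu$, and
$$\|\mu\|\le[\mu]_s,\qquad[Q_s^{1/2}\mu]_s\le\|\mu\|,\qquad [Q_s\mu]_s\le\|\mu\|.\tag{3}$$

The next lemma is an inequality of Hardy type. It says that mutations cannot keep much mass on points that are hard to improve. Reading a Brownian path in both time directions, as its proof does, is an idea of Lyons and Zheng [14]. Put $\Delta_rg:=(Q_rg-g)/r$.

**Lemma 4.** *Let $g$ be 1-Lipschitz, $b\ge0$, $k\ge0$, and $r_i=r_1e^{(i-1)h}\le s$ for $1\le i\le k$. Define*
$$\Gamma:=\exp\Big(4b^2(1+hk)-bh\sum_{i=1}^k\Delta_{r_i}g\Big).$$
*Then for every $\psi\in L^2$:*

1. $\langle\psi,Q_s\psi\rangle\le\int\psi^2\,\Gamma$.
2. *If $0<\theta<1/2$, $0<r_0\le s$, and (in case $k\ge1$) $r_0^2\le\theta r_1^2$, then*
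$$\langle\psi,Q_s\psi\rangle\le\theta^{-1}\int\psi^2\,p(\cdot,r_0)^{1-2\theta}\,\Gamma .$$

**Proof.** We prove the second claim. Let $(X_t)_{0\le t\le s^2}$ be a Brownian motion whose increment over time $t$ is distributed as $\sqrt{t/2}\,Z$, started from Lebesgue measure. The reversed path has the same law. Write $\mathsf E_x$ for the expectation given $X_0=x$, and $\mathsf E^v$ for the one given $X_{s^2}=v$. For every positive path functional $Y$, Cauchy–Schwarz yields
$$\langle\psi,Q_s\psi\rangle=\int\big(\mathsf E^v\psi(X_0)\big)^2dv\le\sup_v\mathsf E^v[1/Y]\cdot\int\psi(x)^2\,\mathsf E_x[Y]\,dx.\tag{4}$$

Let $R$ be the probability, given the path, that a fresh point $X_{r_0^2}+r_0Z/\sqrt2$ has $f$-value at most $f(X_0)$. Put
$$M_t:=(Q_{\sqrt{t/2}}\,g)(X_t),\qquad S:=bh\sum_{i\ge1}\frac{M_{r_i^2}-M_0}{r_i},\qquad Y:=R^{1-2\theta}e^{-S}.$$
Let $A(t):=bh\sum_{i\ge1:\,r_i^2>t}1/r_i$. Then $S=\sum A(t')(M_t-M_{t'})$, summed over consecutive points $t'<t$ of the grid $0,r_0^2,\dots,r_k^2$. A geometric sum gives $A(t)\le2b/\max\{\sqrt t,r_1\}$, and $A$ vanishes from $r_k^2$ on. Hence
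$$I:=\int_0^\infty A^2\le4b^2(1+2hk),\qquad A(0)^2r_0^2/\theta\le4b^2 .$$

*Backwards in time.* Given the path from time $t$ on, $M_{t'}$ is a 1-Lipschitz function of the Gaussian increment $X_{t'}-X_t$ and has mean $M_t$. Given the path from time $r_0^2$ on, $X_0$ is distributed like the fresh point, so $\mathsf P\{R\le y\}\le y$. Under the latter conditioning, Hölder's inequality and (G1) give
$$\mathsf E\big[R^{-(1-2\theta)}e^{A(0)(M_{r_0^2}-M_0)}\big]\le\Big(\frac{1-\theta}\theta\Big)^{1-\theta}e^{A(0)^2r_0^2/(4\theta)}\le\frac{e^{b^2}}\theta .$$
Applying (G1) to the remaining grid intervals in turn, we get $\mathsf E^v[1/Y]\le\theta^{-1}e^{b^2+I/4}$.

*Forwards in time.* Fix $X_0=x$. Then $R$ depends only on the first grid increment, and $\mathsf E_xR=p(x,r_0)$. Moreover, $\mathsf E_xS=bh\sum_i\Delta_{r_i}g(x)$, and $S$ is $A(t')$-Lipschitz in the increment over $[t',t]$. Let $\bar S$ be the average of $S$ over the first increment. By Hölder's inequality and (G1), the corresponding average of $Y$ is at most
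$$p(x,r_0)^{1-2\theta}\exp\big(-\bar S+A(0)^2r_0^2/(8\theta)\big).$$
Applying (G1) to $\bar S$ gives $\mathsf E_xY\le p(x,r_0)^{1-2\theta}\exp(-\mathsf E_xS+b^2/2+I/4)$.

Since $3b^2/2+I/2\le4b^2(1+hk)$, the second claim follows from (4). For the first claim, take $Y=e^{-S}$ and use (G1) alone. □

## 3. Failures and successes in the presence of a descent direction

From now on
$$K:=K_0\lambda^8,\qquad\zeta:=\lambda/\sqrt K,$$
where $K_0\ge1800^2$ is a sufficiently large absolute constant.

In this section, $f$ is 1-Lipschitz, the rule is $\varepsilon$-patient, and $D$ is a Borel set of points that have a $(\delta,\varepsilon)$-direction. A strength is *small* if it is at most $\delta/(Kn)$. Note that $\ell\ge6$, that $\mathsf P\{|Z|^2>Kn\}\le1/K$, and that every small $s$ satisfies
$$s\big(\sqrt{Kn}+\sqrt{\ln\lambda}\big)<\delta/4.\tag{5}$$

We first consider a sequence of failures at one point.

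**Lemma 5.** *Let $W\ge1$ be an integer and $m=\min\{W,\lambda\}$. For $1\le i<W$, let the strengths $r_i=r_1e^{(i-1)h}$ be small and at most $s$. Then $F:=\mathbf 1_D\prod_{i<W}(1-p(\cdot,r_i))$ satisfies*
$$N(F,s)\le\frac2\eta\,m^{-1+2\eta}\exp\Big(-8\ell^2\Big(\frac W\lambda-\frac\ell\eta\Big)^+\Big).$$

**Proof.** We may assume $W\ge2$. Apply Lemma 4(2) with $g=f$, $\theta=\eta$, and each of $r_1,\dots,r_{m-1}$ in the role of $r_0$. Let $\bar p$ be the mean of the $m-1$ corresponding success probabilities. Averaging and concavity give
$$N(F,s)\le\eta^{-1}\sup_x F(x)\,\bar p(x)^{1-2\eta}\,\Gamma(x).$$
The first $m-1$ factors of $F$ have product at most $e^{-(m-1)\bar p}$, and
$$e^{-(m-1)\bar p}\,\bar p^{\,1-2\eta}\le(m-1)^{-1+2\eta}\le2m^{-1+2\eta}.$$
If $W/\lambda\le\ell/\eta$, we choose $b=k=0$, so that $\Gamma=1$, and are done.

Otherwise, form $\Gamma$ from the $k=W-i_0$ strengths $r_i$ with $i\ge i_0:=\lambda+\lceil\lambda\ell/(2\eta)\rceil$. This is allowed because $r_\lambda^2\le\eta r_{i_0}^2$. Since $\ell\ge6$, we have $hk-1\ge\eta(W/\lambda-\ell/\eta)$. Choose $a:=\varepsilon\sqrt{\ln\lambda}/4\ge2$ and $b:=a/8$. We claim that for $x\in D$, small $\rho$, and $\Delta:=\Delta_\rho f(x)$,
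$$(1-p(x,\rho))\,e^{-bh\Delta}\le e^{-bha}.\tag{6}$$

For $\Delta\ge a$ this is trivial. For $\Delta<-a$, (G1) gives $1-p(x,\rho)\le e^{-\Delta^2/2}$, while $bh(a-\Delta)\le\Delta^2/4$. For $|\Delta|\le a$, the set
$$\{z:\ f(x+\rho z)\le f(x)+2a\rho,\ |z|^2\le Kn\}$$
has Gaussian measure at least 1/2 by (G1). Shift it by $2a/\varepsilon$ along a $(\delta,\varepsilon)$-direction at $x$. By (5), the shifted set consists of successful mutations. Thus (G3) gives $p(x,\rho)\ge\lambda^{-1/4}/4\ge2bha$, which proves (6).

By (6), the product of $\Gamma$ and the last $k$ factors of $F$ is at most $\exp(-a^2(hk-1)/16)$ on $D$. Finally, $\eta a^2/16\ge8\ell^2$ by (1). □

Next we consider the success that ends such a sequence. By isoperimetry, an unlikely success moves far along the descent direction. We record this by an exponential weight, in the spirit of the Carne–Varopoulos bound for random walks [4]. The direction varies in space, which we handle with a quadratic partition of unity as in IMS localization [6]. Put $\nu:=\varepsilon^2/64$.

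**Lemma 6.** *Let $s$ be small, $1\le m\le\lambda$, and $G:=2m^{-2\nu}+m^{1/4}\sqrt{p(\cdot,s)}$. There is a positive function $U(x,y)$ with the following properties.*

1. *For a step from $x\in D$ with strength $s$, $\ \mathsf E[\mathbf 1_{\rm success}/U(x,x+sZ)]\le p(x,s)+\zeta$.*
2. *For all $F$ and $\mu\ge0$, the function $\mu'(y):=\int\mu(x)F(x)q_s(y-x)U(x,y)\,dx$ satisfies*
$$[\mu']_s\le2m^\nu\sqrt{N(F,s)}\;\|\sqrt F\,G\mu\|.$$

**Proof.** Let $u(\xi)$ be the lexicographically first $(\delta/2,\varepsilon)$-direction at $\xi$, and let $u(\xi)=0$ if there is none. This is a Borel function, because the pairs of points and directions form a closed set. Put $\tau:=\delta/\sqrt{Kn}$, $\chi_\xi(x):=\sqrt{q_\tau(x-\xi)}$, $\beta:=\sqrt{\nu\ln m}$, and
$$U(x,y):=2m^{\nu/2}G(x)\int\chi_\xi(x)\chi_\xi(y)\,e^{\beta\langle y-x,u(\xi)\rangle/s}\,d\xi .$$

For the first claim, let $\bar u:=\int\chi_\xi(x)^2u(\xi)\,d\xi$. The points $\xi\notin B(x,\delta/4)$ have mass at most $16/K\le\varepsilon/4$ in this average. For all other $\xi$, the direction $u(\xi)$ exists and is valid on $B(x,\delta/4)$. Hence $\langle\nabla f,\bar u\rangle\le-\varepsilon/2$ almost everywhere on $B(x,\delta/4)$. Jensen's inequality for the probability measure $\chi_\xi(x)^2d\xi$, together with $s^2/\tau^2\le1/(Kn)$, gives
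$$U(x,x+sz)\ge2m^{\nu/2}G(x)\exp\Big(\beta\langle z,\bar u\rangle-\frac{|z|^2}{4Kn}\Big).\tag{7}$$

Write $p=p(x,s)=\Phi(-a)$, and let $A$ be the set of successful $z$ with $|z|^2\le Kn$. By (5), $Z-\beta\bar u\in A$ implies $f(x+sZ)\le f(x)-s\beta\varepsilon/2$. So (G3) and (G2) yield
$$\mathsf E[\mathbf 1_A(Z)e^{-\beta\langle Z,\bar u\rangle}]\le m^{\nu/2}\,\Phi(-a-\beta\varepsilon/2)\le m^{\nu/2}\,p\,G(x).$$
To see the last inequality, note that $G(x)\ge1$ if $m<256$ or $p>m^{-1/2}$. In the remaining case, (G3) gives $a\ge\frac12\sqrt{\ln m}$, so that
$$\Phi(-a-\beta\varepsilon/2)\le e^{-a\beta\varepsilon/2}p\le m^{-2\nu}p .$$
By (7), the set $A$ therefore contributes at most $p$ to the expectation in the first claim. By (7) and Hölder's inequality with exponents $2,4,4$, the event $|Z|^2>Kn$ contributes at most
$$\tfrac14m^{2\nu}\cdot K^{-1/2}\cdot e^{2\beta^2}\cdot2\le\zeta .$$

For the second claim, observe that $q_s(y-x)e^{\beta\langle y-x,u\rangle/s}$ is the kernel of $e^{\beta^2|u|^2/2}\,Q_s^{1/2}\,V\,Q_s^{1/2}$, where $V$ is a translation. Put $\psi=\sqrt F\,G\mu$. For any $F':\mathbb R^n\to[0,1]$ and any $g\ge0$ in $L^2$ we get
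$$\langle g,\sqrt{F'}\mu'\rangle\le2m^\nu\sqrt{N(F',s)N(F,s)}\int\|\chi_\xi g\|\,\|\chi_\xi\psi\|\,d\xi .$$
Since $\int\chi_\xi^2\,d\xi=1$, the integral is at most $\|g\|\|\psi\|$. □

## 4. The runtime: Lower bound

Before using these tools, we show that a very small target rate is really needed. In this section $f=\mathrm{Ridge}_\varepsilon$, so $f/\varepsilon$ is $(2/\varepsilon)$-unimodal. We use the potential $\Psi(x):=|x'|-\varepsilon|x_1|$.

**Lemma 7.** *There is an absolute constant $c_*>0$ such that the following holds for $\varepsilon\le c_*$ and $n\ge\varepsilon^{-2}$. If a step with any strength $s$ leads from $x$ to $x^+$, then*
$$\mathsf E\big[\Psi(x^+)-\Psi(x)+\varepsilon s\mathbf 1_{\rm success}\big]\le e^{-c_*/\varepsilon^2}\min\{\varepsilon s,\ f(x)/n\}.$$

**Proof.** By symmetry, let $x=(x_1,\rho,0,\dots,0)$ with $x_1,\rho\ge0$. Put
$$Y:=\frac{|x'+sZ'|-\rho}{\varepsilon s},\qquad V:=\frac{|x_1+sZ_1|-x_1}s .$$
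Then $Z_1\le V\le|Z_1|$, and the random variable in the lemma equals $\varepsilon s\,(Y-V+1)\mathbf 1_{Y+V\le0}$. Let $C\ge2$ be a large absolute constant, and let $a:=sn/\rho\in(0,\infty]$.

*Case 1: $a\le1/(4C\varepsilon)$.* If $Y+Z_1\le0<Y+V$, then $Z_1<0$ and $Y>Z_1$. Therefore replacing $V$ by $Z_1$ does not decrease the random variable. As $Y$ and $Z_1$ are independent, the expectation is at most $\varepsilon s\,\mathsf E\,k(Y)$, where
$$k(y):=\phi(y)+(y+1)\Phi(-y).$$
The function $k$ is positive on $[-1,\infty)$, increasing on $(-\infty,-1]$, and negative at $-2$. So it changes sign exactly once, at some $y_0\in(-2,-1)$.

The density of $|x'+sZ'|$ at $t>0$ is proportional to $t^{n-2}e^{-t^2/(2s^2)}\,\mathsf E\,e^{t\rho\Theta/s^2}$, where $\Theta\in[-1,1]$ is a coordinate of a random unit vector. Its logarithmic derivative is at most $n/t+(\rho-t)/s^2$. For $\varepsilon\le1/(2C)$, it follows that the density $g$ of $Y$ satisfies
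$$(\ln g)'\le2\varepsilon a+C\varepsilon^2\le1/C\qquad\text{on }[-C,\infty).$$
Consequently,
$$\mathsf E\,k(Y)\le g(y_0)e^{-y_0/C}\int_{-C}^\infty k(y)e^{y/C}dy .$$
As $C$ grows, the positive part of the integral stays bounded and the negative part has order $C^2$. Fix $C$ so that the integral is negative.

*Case 2: $a>1/(4C\varepsilon)$.* On success, $Y-V\le2|Z_1|$. Hence the expectation is at most $3\varepsilon s\sqrt p$, where $p=p(x,s)$. Success also implies $|x'+sZ'|\le\rho+s|Z_1|$, and thus
$$s\,(|Z'|^2-Z_1^2)\le2\rho\,(|Z_1|+|Z_2|).$$
Since $|Z'|^2-Z_1^2\ge n/2$ with probability $1-e^{-\Omega(n)}$, we obtain
$$\sqrt p\le e^{-\Omega(n)}+e^{-\Omega(a^2)}=e^{-\Omega(1/\varepsilon^2)}.$$
This gives the first bound in the minimum. If $s\le f(x)$, it also gives
$$s\sqrt p\le f(x)e^{-\Omega(n)}+(\rho/n)\,a\,e^{-\Omega(a^2)}\le(f(x)/n)\,e^{-\Omega(1/\varepsilon^2)}.$$
If $s>f(x)$, we use that success requires $s|Z'|\le2f(x)$. Bounding this probability by the volume of the ball gives $p\le(f(x)/s)^2e^{-\Omega(n)}$, with the same conclusion. □

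**Theorem 8.** *Let the (1+1) ES minimize $f=\mathrm{Ridge}_\varepsilon$, where $\varepsilon\le c_*$ and $n\ge\varepsilon^{-2}$, from a point $c_0\ne0$ with $|c_0'|\le f(c_0)/32$.*

1. *Under any adaptation of the mutation strength, with probability at least 3/4 the $f$-value is not halved within $n\,e^{c_*/\varepsilon^2}/16$ steps.*
2. *Under the $1/\lambda$-rule with $\lambda\le e^{c_*/\varepsilon^2}/4$ and $s_0\le\eta f(c_0)/8$, with probability at least 3/4 the $f$-value is never halved.*

**Proof.** Put $X_t:=f(c_0)+\Psi(c_t)$. Then $X_t\ge f(c_0)-f(c_t)\ge0$ and $X_0=2|c_0'|\le f(c_0)/16$. In both cases we show $\mathsf EX_t\le f(c_0)/8$ for the times in question. Markov's inequality and the monotonicity of $f(c_t)$ then finish the proof.

For the first claim, Lemma 7 gives $\mathsf EX_t\le X_0+t\,f(c_0)\,e^{-c_*/\varepsilon^2}/n$.

For the second, the rule satisfies $s_{t+1}-s_t\le s_t(2\eta\mathbf 1_{\rm success}-h/2)$. By Lemma 7, $X_t+\varepsilon s_t/(2\eta)$ is therefore a supermartingale. □

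A random start does not help here. For $\bar c=(1,0,\dots,0)$, $s_0\le r=\varepsilon/(100\sqrt n)$ and fixed $\eta$, the hypotheses on $c_0$ and $s_0$ hold with probability tending to 1. Until $f$ is halved we have $|c_t|\ge f(c_0)/4$, so by Proposition 3 the current point is not $(\varepsilon f(c_0)/32,\varepsilon/2)$-stationary.

## 5. The runtime: Upper bound

Both scenarios are special cases of the following setting. Let $f$ be 1-Lipschitz. Fix $\varepsilon\in(0,1]$, levels $v_0>\dots>v_J$, and radii $\delta_1\ge\dots\ge\delta_J>0$. *Stage $j$* is the set
$$D_j:=\{x:\ v_j<f(x)\le v_{j-1},\ x\text{ has a }(\delta_j,\varepsilon)\text{-direction}\}.$$
Let $T$ be the first time at which the current point lies in no stage. Assume that $\{f\le v_0\}$ has finite volume, and put
$$\Lambda:=J+\sum_j\frac{v_{j-1}-v_j}{\delta_j},\qquad H:=\ln^+\frac{\mathrm{vol}\{f\le v_0\}}{r^n}.$$
A step from $D_j$ is *small* if its strength is at most $\sigma_j:=\delta_j/(Kn)$, and *large* otherwise.

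We divide the run into *phases*, each consisting of failures followed by one success. Almost surely every phase that starts before $T$ ends. Indeed, its starting point $x$ has a density, so $f$ is almost surely differentiable at $x$. The gradient is then nonzero, and $p(x,s)\to1/2$ as $s\to0$.

A phase from $x\in D_j$ to $y$ consists of $i$ large steps followed by $k$ small ones. We give it the weight
$$\omega(x,y):=\begin{cases}e^{-4i}&\text{if }k=0,\\[2pt] e^{-4i}\,U(x,y)\,e^{(\gamma+0.01)k/\lambda-\gamma}&\text{if }k\ge1.\end{cases}$$
The number $\gamma\in[0,\lambda]$ and the positive function $U$ remain to be chosen. The function $U$ may depend on $j$, on $k$, and on the strength of the last step.

Fix $j$ and the strength $s^\circ$ of the success preceding the phase. For the first phase, put $s^\circ:=s_0e^{h-\eta}$. The length $w$ of the phase then determines $i$, $k$ and all its strengths. Let $s(w)$ be the last of them, and define
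$$P_w\mu(y):=\int_{D_j}\mu(x)\,\mathsf P\{\text{the first }w-1\text{ steps from }x\text{ fail}\}\,q_{s(w)}(y-x)\,\omega(x,y)\,dx .$$
We call the weights *admissible* if the following two conditions always hold.

**(A)** $\mathsf E[\mathbf 1_{\rm success}/U(x,x+sZ)]\le p(x,s)+\zeta$ for $x\in D_j$ and small $s$.

**(B)** $\sum_{w\ge1}[P_w\mu]_{s(w)}\le0.9\,[\mu]_{s^\circ}$ for $\mu\ge0$.

By (3), the phases with $k=0$ contribute at most $\sum_{i\ge1}e^{-4i}<0.02$ to the factor in (B).

**Lemma 9.** *If admissible weights exist, then for every $z>0$, with probability at least $1-3e^{-z}$,*
$$T\le\frac{O(\lambda^{14})}{\varepsilon\eta}\Big(n\Lambda+H+\Big|\ln\frac{s_0}{\delta_1}\Big|+\ln\frac{\delta_1}{\delta_J}+z\Big).$$

**Proof.** Let $\Omega_M$ be the product of the weights of the first $M$ phases if they all start before $T$, and 0 otherwise. We show that $\Omega_M$ stays bounded, whereas a long run would force it to be large.

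*The weights stay bounded.* The density $\mu_0$ of $c_0$ is $Q_{s^\circ}^{1/2}$ applied to a Gaussian density of variance at least $r^2/2$. So $[\mu_0]_{s^\circ}\le r^{-n/2}$ by (3).

Fix the stages and the lengths $w_1,\dots,w_M$ of the phases. The operators $P_w$ omit only the requirement that the last step is accepted. Hence this choice contributes at most
$$\int_{\{f\le v_0\}}P_{w_M}\cdots P_{w_1}\mu_0$$
to $\mathsf E\,\Omega_M$. By Cauchy–Schwarz, (3) and (B), the sum over all lengths is at most $0.9^Me^{H/2}$. Stage indices never decrease, so
$$\sum_M\mathsf E\,\Omega_M\le e^{H/2}\sum_M\binom{M+J-1}M0.9^M=10^Je^{H/2}.$$
Thus, except with probability $e^{-z}$,
$$\ln\Omega_M\le3J+H+z\qquad\text{for all }M.\tag{8}$$

*Few steps are large.* For a step from $D_j$, let $a_t:=\eta^{-1}\ln(s_t/\sigma_j)$. Each step changes $a_t$ by $\mathbf 1_{\rm success}-1/\lambda$, and a change of stage adds a nonnegative jump. Regard the initial stage as reached from stage 1 by such a jump. The initial absolute value and all jumps together amount to at most $E-1$, where
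$$E:=1+\eta^{-1}\big(|\ln(s_0/\sigma_1)|+\ln(\delta_1/\delta_J)\big).$$

Among the first $t\le T$ steps, let $L_t$ count the large steps, and let $S_t$ count the successes made while $a>-2$. The quantity $(a+1)^+$ drops by $1/\lambda$ at each large failure. Apart from jumps, it rises only at the successes counted by $S_t$, and by at most 1 each time. Therefore
$$L_t\le2\lambda(E+S_t).$$

Put $g_j:=\zeta\varepsilon\sigma_j/8$. At most $8Kn\Lambda/(\zeta\varepsilon)$ successes leave their stage $j$ or improve $f$ by $g_j$ or more. Call the other successes counted by $S_t$ *short*. We claim that every step is a short success with conditional probability at most $\zeta$.

If $a>-2$, the strength exceeds $\sigma_j/8$. We can then write the mutant as $y=\tilde x+(\sigma_j/8)Z$, with $\tilde x$ independent of $Z$. (He [10] splits large mutations in this way in the smooth case.) We have $|y-\tilde x|<\delta_j/2$ except with probability $1/K\le\zeta/2$. On that event, $y\in D_j$ is possible only if $\tilde x$ has a $(\delta_j/2,\varepsilon)$-direction $u$. On each line parallel to $u$, the points of $B(\tilde x,\delta_j/2)$ that yield an improvement in $[0,g_j)$ lie in an interval of length $g_j/\varepsilon$. They are hit with probability at most $4g_j/(\varepsilon\sigma_j)=\zeta/2$. This proves the claim.

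It follows that $\exp(\#\{\text{short successes}\}-2\zeta t)$, stopped at $T$, is a nonnegative supermartingale. By the maximal inequality, except with probability $e^{-z}$ there are at most $2\zeta t+z$ short successes up to any time $t\le T$. Then
$$L_t\le2\lambda\Xi+4\lambda\zeta t,\qquad\text{where }\ \Xi:=E+\frac{8Kn\Lambda}{\zeta\varepsilon}+z.\tag{9}$$

*A long run has large weight.* Let $\Pi_t$ be the product of the factors $U$ of the phases completed by time $t$. By (A), $e^{-\zeta t}/\Pi_t$, stopped at $T$, is a nonnegative supermartingale. So, except with probability $e^{-z}$, we have $\ln\Pi_t\ge-\zeta t-z$ for all $t\le T$.

Consider a maximal sequence of consecutive small steps. If it follows a large step, it starts with $a>-1/\lambda$, and its last step has $a\le0$. Hence the sum of $\mathbf 1_{\rm success}-1/\lambda$ over the sequence is at most 1. For a sequence at the very beginning of the run, the sum is at most $E$. So the sum over all small steps up to time $t$ is at most $E+L_t$.

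If phase $M$ ends at time $t\le T$, we conclude that
$$\ln\Omega_M\ge-\zeta t-z-4L_t+\frac{t-L_t}{100\lambda}-\gamma(E+L_t)\ge\frac t{200\lambda}-5\lambda^2\Xi .$$
Here we used (9), $\gamma+5\le2\lambda$, and $9\lambda^2\zeta\le1/(200\lambda)$. Together with (8), this gives
$$t\le200\lambda\,(5\lambda^2\Xi+3J+H+z).$$
Since every phase ends, the same bound holds for $T$. It remains to insert $K/\zeta=O(\lambda^{11})$. □

The lemmas of Section 3 provide the required weights.

**Lemma 10.** *For an $\varepsilon$-patient rule, admissible weights exist.*

**Proof.** Let $\gamma:=4\ell$. For $k\ge1$, let $W$ be the power of two with $W\le k<2W$, and put $m:=\min\{W,\lambda\}$ and $y:=W/\lambda$. Take $U$ from Lemma 6 with $D=D_j$. Then (A) holds.

To prove (B), let $\rho_k$ be the strength of the $k$th small step of the phase, and let $G_k$ be the corresponding function of Lemma 6. Put $F_k:=\mathbf 1_{D_j}\prod_{k'<k}(1-p(\cdot,\rho_{k'}))$. By Lemma 6(2), the term of (B) belonging to $k$ is at most
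$$2m^\nu e^{2(\gamma+1)y-\gamma}\sqrt{N(F_k,\rho_k)}\;\|\sqrt{F_k}\,G_k\mu\| .$$

The last $m-1$ factors of $F_k$ have strengths at most $e^\eta\rho_k$, and all factors of $F_W$ have strengths at most $e^\eta s^\circ$. Hence (2) and Lemma 5 give
$$N(F_k,\rho_k)\le\frac2\eta m^{-1+4\eta},\qquad N(F_W,s^\circ)\le\frac2\eta m^{-1+4\eta}e^{-18\ell(y-\ell/\eta)^+}.$$
We have $F_k\le F_W$, and $\sum_{k\ge W}F_k\,p(\cdot,\rho_k)\le F_W$ by telescoping. So, by Cauchy–Schwarz,
$$\sum_{W\le k<2W}\|\sqrt{F_k}\,G_k\mu\|\le\big(2Wm^{-2\nu}+m^{1/4}\sqrt W\big)\|\sqrt{F_W}\,\mu\|\le3Wm^{-2\nu}\sqrt{N(F_W,s^\circ)}\,[\mu]_{s^\circ}.$$
Since $4\eta\le\nu/2$, the block $W\le k<2W$ contributes at most
$$\frac{12}\eta\cdot\frac Wm\cdot m^{-\nu/2}\exp\big(2(\gamma+1)y-\gamma-9\ell(y-\ell/\eta)^+\big)\tag{10}$$
to the factor in (B).

For $y\le1/8$, (10) is at most $12e^{1/4}\eta^2W^{-4\eta}$. As $\sum_{i\ge0}2^{-4\eta i}\le1/(2\eta)$, these blocks sum to at most $8\eta$.

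For $y>1/8$, we use $W/m\le e^y$ and $2\gamma+4\le9\ell$. By (1), we also have $m^{-\nu/2}\le2\lambda^{-\nu/2}\le2e^{-16\ell^2/\eta}$. Thus (10) is at most $24\eta^3e^{-y}$, and these blocks sum to at most $72\eta^3$.

Altogether, the factor is at most $0.02+8\eta+72\eta^3<0.9$. □

Close to the scenario of [11], no patience is needed. The following lemma is proved in Appendix A.

**Lemma 11.** *For every $\eta\in(0,1]$ there is a $\kappa_0>1$, independent of $n$, with the following property. Suppose that $\lambda=5$, that $\kappa f$ is $\kappa$-unimodal for some $\kappa\le\kappa_0$, and that $\delta_j\le|x-x^*|$ on each $D_j$. Then admissible weights exist.*

We can now prove the main results.

**Theorem 12.** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz, let $v>\inf f$, and let $\{f\le v\}$ lie in a ball of radius $R$. Run the (1+1) ES with an $\varepsilon$-patient rule. For all $\delta,z>0$, with probability at least $\mathsf P\{f(c_0)\le v\}-3e^{-z}$, it reaches a $(\delta,\varepsilon L)$-stationary point within*
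$$O(\lambda^{15})\cdot\Big(n\Big(1+\frac{v-\min f}{L\delta}+\ln^+\frac R{r\sqrt n}\Big)+\Big|\ln\frac{s_0}\delta\Big|+z\Big)$$
*steps. The hidden constant is absolute, and one can choose $\ln\lambda=O(\varepsilon^{-4}\ln^2(2/\varepsilon))$.*

**Proof.** Rescale to $L=1$. Apply Lemmas 9 and 10 with $J=1$, $v_0=v$, $v_1=\min f$ and $\delta_1=\delta$. Minimizers are stationary, so $c_T$ is stationary whenever $f(c_0)\le v$. A ball of radius $R$ has volume at most $(5R/\sqrt n)^n$, and $1/(\varepsilon\eta)\le\lambda$. For the last statement, take $\eta=\varepsilon^2/512$ in (1). □

The algorithm needs to know neither $L$ nor $\delta$.

**Theorem 13.** *Let $f$ be $\kappa$-unimodal, $d:=|\bar c-x^*|+r\sqrt n$, and $0<\alpha\le1/2$. Let the (1+1) ES use*

1. *a $1/(2\kappa)$-patient rule, or*
2. *the 1/5-rule with any $\eta\in(0,1]$, provided that $\kappa\le\kappa_0(\eta)$.*

*Then, with probability at least $1-4e^{-n}$, we have $|c_t-x^*|\le\alpha d$ for all*
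$$t\ge C\Big(n\ln\frac1\alpha+n\ln\frac d{r\sqrt n}+\ln\frac r{s_0}\Big),$$
*where $C$ depends only on $\kappa$, $\eta$ and $\lambda$. In the first case, the parameters can be chosen so that $C=\exp(O(\kappa^4\ln^2(2\kappa)))$.*

**Proof.** Apply Lemma 9 to $f/\kappa$ with
$$\varepsilon=\frac1{2\kappa},\qquad v_j=3d\,2^{-j},\qquad\delta_j=\frac{v_j}{4\kappa},\qquad J=\Big\lceil\log_2\frac{3\kappa}\alpha\Big\rceil,\qquad z=n.$$
We have $f(x)/\kappa\le|x-x^*|\le f(x)$. By Proposition 3, $D_j$ is therefore all of $\{v_j<f/\kappa\le v_{j-1}\}$. Admissible weights exist by Lemma 10 or Lemma 11.

By (G1), $|c_0-x^*|\le3d$ with probability at least $1-e^{-2n}$. In that case $f(c_0)/\kappa\le v_0$, and so $|c_t-x^*|\le\kappa v_J\le\alpha d$ for all $t\ge T$. Finally,
$$\Lambda=(1+4\kappa)J,\qquad H\le n\ln\frac{15\kappa d}{r\sqrt n},\qquad\Big|\ln\frac{s_0}{\delta_1}\Big|\le\ln\frac r{s_0}+\ln\frac d{r\sqrt n}+O(\ln(2\kappa n)).\qquad\square$$

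For $r=\Theta(d/\sqrt n)$ and $s_0\ge re^{-n}$, the runtime is $O(n\log(1/\alpha))$. The distance function belongs to every class, so this order is optimal by the lower bound in [11].

## 6. Conclusion

The linear dependence of the runtime on $n$, first proved for spherical functions, needs neither smoothness nor convexity. With a random start and parameters independent of $n$, the (1+1) ES retains it on Lipschitz functions in general, even though these may have points at which almost every mutation fails.

Robustness with respect to the target rate does not carry over. The 1/5-rule tolerates arbitrary kinks of small constant slope (Theorem 13), but every fixed target rate fails on some norm whose distortion is independent of $n$ (Theorem 8). Moreover, no adaptation of the strength of Gaussian mutations lets the elitist (1+1) ES avoid a cost exponential in $\kappa^2$.

The exponents do not match. The logarithm of the best possible factor lies between $\Omega(\kappa^2)$ and $O(\kappa^4\ln^2\kappa)$, and its true order remains open. We also do not know the largest $\kappa$ that the 1/5-rule tolerates. Finally, our upper bounds concern the stepwise rule, and they say nothing about the variant in [11] that keeps the strength fixed for $\Theta(n)$ steps.

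## Appendix A. Proof of Lemma 11

Let $x^*=0$, and write the $\kappa$-unimodal function as $|x|+g(x)$. Its gradient has norm at most $\kappa$ and radial component at least 1. Hence $g$ is $L'$-Lipschitz with $L':=\sqrt{\kappa_0^2-1}$. Choose $U=1$ and $\gamma=5\ln1.6-0.01$. Then (A) is trivial.

Let $a:=\sqrt{2/\pi}$. We first show that, if $L'$ is small enough and $K_0$ is large enough,
$$(1-p(x,\rho))\,e^{-a\Delta}\le0.502\qquad\text{for }x\in D_j,\ \rho\le\sigma_j,\ \Delta:=\Delta_\rho g(x).\tag{11}$$
Since $\rho\le|x|/(Kn)$, a failure implies $\langle Z,x/|x|\rangle+\Delta+Y>0$, where
$$Y:=\frac{g(x+\rho Z)-Q_\rho g(x)}\rho+\frac{|Z|^2}{2Kn}.$$
As $L'\to0$ and $K_0\to\infty$, (G1) shows that $Y\to0$ in probability and $\mathsf E\,e^{4Y}\to1$, uniformly in $n$, $g$, $x$ and $\rho$.

The failure probability is thus at most $\Phi(\Delta)+o(1)$. Log-concavity gives $\Phi(\Delta)\le e^{a\Delta}/2$, which proves (11) for $\Delta\ge-6$. For $\Delta<-6$, Markov's inequality and Cauchy–Schwarz bound the failure probability by $2e^{2\Delta+4}$. The left side of (11) is then at most $2e^{-2}$.

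Let $F_k$ be as in the proof of Lemma 10, and let $\beta=e^{-2\eta}$. For $k\ge2$, apply Lemma 4(1) to $g/L'$, using the $k-1$ strengths occurring in $F_k$ and $b=2aL'/(\beta h)$. By (11),
$$N(F_k^{2/\beta},e^\eta s^\circ)\le\big(e^{8b^2}\,0.502^{2/\beta}\big)^{k-1}.$$
Choose $\kappa_0$ so close to 1 that $0.502\,e^{4b^2}\le0.505$. The middle inequality of (2) then gives $\sqrt{N(F_k^2,s^\circ)}\le0.505^{k-1}$, which is trivially true for $k=1$ as well. By (3), for every $s$,
$$[Q_s(F_k\mu)]_s\le\|F_k\mu\|\le0.505^{k-1}[\mu]_{s^\circ}.$$
The factor in (B) is therefore at most
$$0.02+e^{0.01}\sum_{k\ge1}1.6^{\,k-5}\,0.505^{\,k-1}<0.83 .\qquad\square$$
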